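# A Converse of the General Existence Theorem of Zero Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a compact, convex set with non-empty interior in $\mathbb{R}^n$. Let $\phi$ be an upper semi-continuous mapping on $X$ with non-empty, compact, convex values in $\mathbb{R}^n$ and no zero point on the boundary. Herings, Koshevoy, Talman and Yang gave a sufficient condition for a zero point that unifies the stationary point condition and Ky Fan's condition. We ask which mappings can be made to satisfy it. We allow equations $y=0$ in auxiliary variables to be appended, and we allow any compact, convex domain lying above $X$ that has all zero points in its interior. We prove that the condition can then be met if and only if $\phi$ has topological degree $1$ or $-1$, and that five auxiliary variables suffice in every dimension. The stationary point condition alone achieves this, and the domain can be a polytope. For every $n\ge2$ we also construct a polynomial mapping with a single zero point, of index one, for which the general condition cannot be met without auxiliary variables and Fan's condition cannot be met with any number of them.

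**Keywords:** zero point, stationary point, normal cone, topological degree, auxiliary variable, intersection point.

## 1 Introduction

To show that a model in economics or engineering has a solution, one usually writes it as a zero point problem on a convex set and checks a condition on the boundary. When the check fails, little has been learned. The equations could have been combined differently, the set could have been chosen differently, or the model could have been written with a few more variables. It is therefore useful to know in advance whether some such reformulation will succeed.

Two boundary conditions are classical. The first says that no value of the mapping is an outward normal. It rests on the existence of stationary points; see Hartman and Stampacchia (1966) and Eaves (1971). The second comes from Fan (1972) and says that some value points weakly inward. Herings, Koshevoy, Talman and Yang (2002), henceforth HKTY, combined both in one theorem. Their user may choose a non-singular matrix $A$ that recombines the equations and a correspondence $\pi$ that selects the values to be examined.

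In this paper we prove a converse of their theorem. Consider an upper semi-continuous mapping with non-empty, compact, convex values on a convex body, without zero points on the boundary. We permit equations $y=0$ in new variables $y$ to be appended, and we require the new convex domain to have all zero points in its interior. The theorem can then be applied exactly when the degree of the mapping is $\pm1$, and five new variables are always enough. This bound depends neither on the dimension nor on the regularity of the mapping.

The appended equations look useless, but in every dimension $n\ge2$ there is a polynomial mapping that needs them. The same mapping separates the two classical conditions. With five auxiliary variables the first one reaches every mapping of degree $\pm1$, whereas Fan's condition does not reach this mapping with any number.

Earlier work mostly compares or weakens sufficient conditions. Alefeld, Frommer, Heindl and Mayer (2004) order the theorems of Kantorovich, Miranda and Borsuk by generality. Fonda and Gidoni (2016) and Fonda and Klun (2019) extend the avoidance of normal cones to settings in which other degrees occur. A recent account of boundary sign conditions is Nguyen and Doan (2026). The degree itself is a complete test for solvability that survives perturbation. This follows from Hopf's theorem and is used by Franek, Ratschan and Zgliczyński (2016). Hopf's theorem supplies an arbitrary nonlinear homotopy, however, while here only a constant matrix and a convex set are available to carry it out. We know of no earlier converse of this kind.

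Three devices in the proofs are borrowed. The passage to a parallel body is that of HKTY. Coordinate weights of very different sizes, which make gradients of convex functions nearly triangular, were used in optimal transport by Carlier, Galichon and Santambrogio (2010). Duality with annihilating measures is familiar from the theory of linear superpositions; see Sternfeld (1978).

Section 2 states the problem and Section 3 proves the converse. Section 4 gives the two impossibility results. Sections 5 and 6 treat polytopes and intersection theorems.

## 2 The Converse Problem

A *convex body* is a compact, convex set with non-empty interior. The normal cone of a convex set $Y$ at $z\in Y$ is $N(Y,z)=\{v\mid v^\top(z-z')\ge0\text{ for all }z'\in Y\}$, and $B^m$ is the closed unit ball of $\mathbb{R}^m$. A *Kakutani mapping* is an upper semi-continuous mapping with non-empty, compact, convex values. A *zero point* of a mapping $\Phi$ is a point $z$ with $0\in\Phi(z)$. A *stationary point* on $Y$ is a point $z$ with $\Phi(z)\cap N(Y,z)\ne\emptyset$. The following is Theorem 3.1 of HKTY.

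**Theorem 2.1** *Let $Y\subset\mathbb{R}^m$ be non-empty, compact and convex, and let $\Phi$ be a Kakutani mapping from $Y$ to $\mathbb{R}^m$. Let $A$ be a non-singular matrix and $\pi$ an upper semi-continuous mapping from $B^m$ to $\mathbb{R}^m$ with closed, convex values. Assume, for all $z\in Y$ and $v\in N(Y,z)\cap B^m$, that*

1. *$A\Phi(z)\cap\pi(v)\cap\{\mu v\mid\mu\ge0\}$ is empty or contains the origin;*
2. *$A\Phi(z)\cap\pi(v)\ne\emptyset$.*

*Then $\Phi$ has a zero point.*

The choice $\pi\equiv\mathbb{R}^m$ gives the stationary point condition. The choice $\pi(v)=\{u\mid v^\top u\le0\}$ gives Fan's condition.

From now on $X\subset\mathbb{R}^n$ is a convex body and $\phi$ is a Kakutani mapping from $X$ to $\mathbb{R}^n$ whose set $Z$ of zero points does not meet $\mathrm{bd}(X)$. For $k\ge0$ put
$$\phi^k(x,y)=\phi(x)\times\{y\},\qquad (x,y)\in X\times\mathbb{R}^k.$$
The set of zero points of $\phi^k$ is $Z\times\{0\}$.

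**Definition 2.2** A *certificate for $\phi$ with $k$ auxiliary variables* is a triple $(Y,A,\pi)$ such that $Y\subset X\times\mathbb{R}^k$ is a convex body, $Z\times\{0\}\subset\mathrm{int}(Y)$, and the hypotheses of Theorem 2.1 hold for $\phi^k$ on $Y$. It is *plain* if $\pi\equiv\mathbb{R}^{n+k}$.

The requirement on $Z$ prevents the domain from being shrunk to a zero point that is already known. For a plain certificate, Conditions 1 and 2 amount to
$$A\phi^k(z)\cap N(Y,z)=\emptyset\quad\text{for all }z\in\mathrm{bd}(Y).\tag{2.1}$$
The stationary points of $A\phi^k$ on $Y$ are then precisely the points of $Z\times\{0\}$. If $\phi$ is single-valued, every certificate satisfies (2.1), because Condition 2 puts the only value of $A\phi^k$ into $\pi(v)$.

**Lemma 2.3** *Property (2.1) persists under sufficiently small changes of $A$, of the values of $\phi^k$ uniformly in the Hausdorff metric, and of the convex body $Y\subset X\times\mathbb{R}^k$ in the Hausdorff metric.*

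Proof: Let convex bodies $Y_j$ converge to $Y$, let $z_j\in\mathrm{bd}(Y_j)$ converge to $z$, and let $v_j\in N(Y_j,z_j)$ converge to $v$. Then $z\in\mathrm{bd}(Y)$ and $v\in N(Y,z)$. Since $\phi^k$ has a closed graph and is bounded on bounded sets, a sequence of violations would produce a violation of (2.1). □

We write $\deg(\phi,X)$ for the degree of Cellina and Lasota (1969). It extends the Brouwer degree to Kakutani mappings and has the usual homotopy, excision and product properties. On any compact set without zero points there is a continuous *separating function* $\xi$, meaning that $\xi(x)^\top u>0$ for all $u\in\phi(x)$. It is obtained by separating locally and using a partition of unity. The linear homotopy from $\xi$ to $\phi$ has no zero points there.

## 3 The Converse Theorem

**Theorem 3.1** *Let $X\subset\mathbb{R}^n$ be a convex body and $\phi$ a Kakutani mapping from $X$ to $\mathbb{R}^n$ without zero points on $\mathrm{bd}(X)$. The following statements are equivalent:*

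1. *$\deg(\phi,X)=\pm1$;*
2. *$\phi$ has a certificate with some number of auxiliary variables;*
3. *$\phi$ has a plain certificate with five auxiliary variables.*

Two lemmas make the number of variables independent of $n$. Write $x_{\le l}=(x_1,\dots,x_l)$. Call a smooth function $U:\mathbb{R}^n\to\mathbb{R}^n$ *triangular* if $U_i$ depends only on $x_{\le i-1}$ for every $i\ge4$. The first three components are unrestricted.

**Lemma 3.2** *Let $\xi^0:\mathbb{R}^n\to\mathbb{R}^n$ be smooth. There is an integer $d$ such that, for almost every polynomial $P$ of degree at most $d$, the function $\xi=\xi^0+\nabla P$ has the following property. For every compact set $K$ on which $\xi$ does not vanish, there is a triangular $U$ with $\xi^\top U>0$ on $K$.*

Proof: For $n\le3$ take $U=\xi$. Let $n\ge4$, and suppose that the property fails for $\xi$ on $K$. We derive a finite system of equations and show that for almost every $P$ it has no solution.

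The functions $\xi^\top U$ with $U$ triangular form a linear subspace of $C(K)$ that misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure on $K$ annihilates this subspace. Under this measure, almost surely,
$$\xi_1=\xi_2=\xi_3=0,\qquad \mathbb{E}[\xi_i\mid x_{\le i-1}]=0\quad(4\le i\le n).\tag{3.1}$$

We next replace the measure by one with boundedly many atoms. For $a\in\mathbb{R}^n$, let $C_n(a)=\{\xi(a)\}$ if $a\in K$ and $\xi_1(a)=\xi_2(a)=\xi_3(a)=0$, and let $C_n(a)=\emptyset$ otherwise. For $l=n,\dots,4$ and $a\in\mathbb{R}^{l-1}$, put
$$C_{l-1}(a)=\Big\{v\in\mathrm{con}\bigcup_{\tau\in\mathbb{R}}C_l(a,\tau)\ \Big|\ v_l=0\Big\}.$$
By induction each $C_l$ has a compact graph, so these convex hulls are compact. The mean of a distribution on a compact, convex set lies in that set. Taking conditional distributions and using (3.1), we find by downward induction that $\mathbb{E}[\xi\mid x_{\le l}]\in C_l(x_{\le l})$ almost surely. Hence $C_3(a)\ne\emptyset$ for some $a$.

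Every element of $C_l(a)$ is the mean of $\xi$ under a probability measure with at most $(n+1)^{n-l}$ atoms that has two properties. Its atoms lie in $K$ and satisfy $x_{\le l}=a$ and $\xi_1=\xi_2=\xi_3=0$, and it satisfies the conditional equations in (3.1) for all $i>l$. This also follows by downward induction. Indeed, by Carathéodory's theorem each step mixes at most $n+1$ measures. Mixing preserves the equations for $i>l$, and $v_l=0$ is the equation for $i=l$.

We thus obtain distinct points $x^1,\dots,x^r\in K$, with $r\le r_0=(n+1)^{n-3}$ and with the same first three coordinates, and positive weights $m_1,\dots,m_r$ of sum one, such that
$$\xi_i(x^j)=0\quad(i\le3,\ j\le r),\qquad \sum_{j\in J}m_j\xi_i(x^j)=0\quad(i\ge4,\ J\in\mathcal{J}_{i-1}).\tag{3.2}$$
Here $\mathcal{J}_l$ is the partition of $\{1,\dots,r\}$ according to the value of $x^j_{\le l}$. If $r=1$, then $\xi(x^1)=0$, which is excluded. So $r\ge2$.

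Fix $r\ge 2$ and the partitions; there are finitely many possibilities. Let $N_l$ be the number of blocks of $\mathcal{J}_l$, so that $N_3=1$ and $N_n=r$. The configurations of points in $\mathbb{R}^n$ and weights with these partitions form a manifold $M$ of dimension
$$3+\sum_{l=4}^nN_l+(r-1).$$
The number of equations in (3.2) is $3r+\sum_{l=3}^{n-1}N_l$. It exceeds $\dim M$ by $r-1\ge1$.

Take $d=2r_0$. The gradients of a polynomial of degree at most $d$ can be prescribed freely at $r$ distinct points. To see this, use sums of polynomials $c^\top(x-x^j)\prod_{j'\ne j}\|x-x^{j'}\|^2$. The equations (3.2) are non-zero linear forms in disjoint groups of the numbers $\xi_i(x^j)$. Their derivative with respect to $P$ is therefore surjective. The pairs consisting of a polynomial and a point of $M$ that solve (3.2) thus form a manifold whose dimension is smaller than that of the space of polynomials. Its projection to that space has measure zero. □

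**Lemma 3.3** *Let $U$ be triangular and $\delta>0$. There are positive numbers $d_4,\dots,d_n$ and a smooth function $\sigma$, convex and negative on $X$, such that*
$$|d_i^{-1}\partial_i\sigma+U_i|<\delta\quad\text{on }X\text{ for }4\le i\le n.$$

Proof: For $n\le3$ take $\sigma=-1$. Otherwise fix $\eta>0$ with $2\eta\|x\|<\delta$ on $X$, and define
$$\sigma_3=x_1^2+x_2^2+x_3^2,\qquad \sigma_l=\sigma_{l-1}+d_l\big(\eta x_l^2-x_lU_l(x_{\le l-1})\big).$$
We choose the $d_l$ successively. We require that on $X$ the Hessian of $\sigma_l$ in $x_{\le l}$ be positive definite and that $\sigma_l$ satisfy the inequalities for $4\le i\le l$.

The inequality for $i=l$ holds because $d_l^{-1}\partial_l\sigma_l+U_l=2\eta x_l$. For small $d_l$, the earlier inequalities and the positive definiteness of the block in $x_{\le l-1}$ persist by compactness. The Schur complement of that block is $2\eta d_l+O(d_l^2)$, which is positive for small $d_l$. Finally, let $\sigma$ be $\sigma_n$ minus a large constant. □

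Proof of Theorem 3.1: Statement 3 clearly implies Statement 2.

*Statement 2 implies Statement 1.* Let $(Y,A,\pi)$ be a certificate, and put $m=n+k$ and $\Phi=A\phi^k$. Let $Q=Y+B^m$ and let $p$ be the orthogonal projection on $Y$. For $q\in\mathrm{bd}(Q)$, the vector $v(q)=q-p(q)$ is the outer unit normal of $Q$ and belongs to $N(Y,p(q))$. Moreover, $p(q)\in\mathrm{bd}(Y)$.

By Condition 2,
$$\psi(q)=\Phi(p(q))\cap\pi(v(q))$$
is a Kakutani mapping on $\mathrm{bd}(Q)$. By Condition 1 and the absence of zero points on $\mathrm{bd}(Y)$, it contains no non-negative multiple of $v(q)$. Hence the linear homotopy from $\psi$ to $-v$ has no zero points. Neither has the linear homotopy from $\psi$ to $\Phi\circ p$. Excision and the product property give
$$(-1)^m=\deg(\Phi\circ p,Q)=\deg(\Phi,Y)=\mathrm{sign}(\det A)\deg(\phi,X).$$

*Statement 1 implies Statement 3.* A change of sign of one component of $\phi$ can be absorbed in $A$, so we may assume that $\deg(\phi,X)=(-1)^n$.

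Step 1: a field on a shell around $Z$. Take a polytope $\{\ell_j\le0\text{ for all }j\}\subset\mathrm{int}(X)$, with non-constant affine $\ell_j$, that has $Z$ in its interior. For $c$ large and $\eta>0$ small, the function
$$\rho(x)=\eta\|x\|^2+6\sum_je^{c\ell_j(x)}-1$$
has a positive definite Hessian, is negative on $Z$, and satisfies $\{\rho\le4\}\subset\mathrm{int}(X)$. The shell $K=\{0\le\rho\le4\}$ is the product of a sphere and an interval.

A separating function on $\{0\le\rho\le1\}$ has degree $(-1)^n$ on each level set of $\rho$, and so has $-\nabla\rho$. By Hopf's theorem, two mappings from $S^{n-1}$ to $\mathbb{R}^n\setminus\{0\}$ of equal degree are homotopic when $n\ge2$; see Milnor (1965). For $n=1$, degree $-1$ determines both signs. After smoothing, we obtain a smooth $\xi^0:\mathbb{R}^n\to\mathbb{R}^n$ that does not vanish on $K$, is separating on $\{0\le\rho\le1\}$, and equals $-\nabla\rho$ on $\{2\le\rho\le4\}$.

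Choose $P$ as in Lemma 3.2, with coefficients so small that $\xi=\xi^0+\nabla P$ keeps the first two of these properties, $|P|<1$ on $X$, and $\rho-P$ is convex on $X$. Put
$$X'=\{x\in X\mid\rho(x)-P(x)\le3\}.$$
This convex body contains $\{\rho\le2\}$ in its interior and is contained in $\{\rho<4\}$. On its boundary $\nabla(\rho-P)=-\xi$. Consequently
$$N(X',x)\subset\{-\theta\xi(x)\mid\theta\ge0\}\quad\text{for all }x\in X'.\tag{3.3}$$

Step 2: a correction that is almost a gradient. Lemma 3.2 gives a triangular $U$ with $\xi^\top U>0$ on $K$. After multiplying $U$ by a large constant, we have $\xi(x)^\top(u+\rho(x)U(x))>0$ for all $x\in K$ and $u\in\phi(x)$. For $\rho\le1$ this holds because $\xi$ is separating, and for $\rho\ge1$ it holds because the constant is large.

Let $\kappa=\min\{n,3\}$ and apply Lemma 3.3. Put $\tilde U_i=U_i$ for $i\le\kappa$ and $\tilde U_i=-d_i^{-1}\partial_i\sigma$ for $i\ge4$. The graph of $\phi$ over $K$ is compact, so for small $\delta$ we still have
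$$\xi(x)^\top\big(u+\rho(x)\tilde U(x)\big)>0\quad\text{for all }x\in K,\ u\in\phi(x).\tag{3.4}$$

Let $\Delta$ be the diagonal matrix whose first $\kappa$ entries are $1$ and whose other entries are $d_4,\dots,d_n$. Let $\iota:\mathbb{R}^\kappa\to\mathbb{R}^n$ append zeros. Define $w:\mathbb{R}^n\to\mathbb{R}^\kappa$ by $w_i=(1+\rho)(U_i+\partial_i\sigma)$. Then
$$\frac{\rho}{1+\rho}\,\iota w-\rho\nabla\sigma=\rho\,\Delta\tilde U\quad\text{on }K.\tag{3.5}$$

Step 3: the domain and the matrix. The auxiliary variables are $y\in\mathbb{R}^\kappa$ and $t,s\in\mathbb{R}$. Fix $R>\max_{X'}\|w\|$. For $\epsilon>0$ put
$$H(x,y)=\rho(x)+\tfrac{\epsilon}{2}\|y-w(x)\|^2,$$
$$Y=\{(x,y,t,s)\mid x\in X',\ \|y\|\le R,\ H(x,y)\le t\le5,\ \sigma(x)\le s\le1\},$$
$$A(u,y,t,s)=(\Delta u+\iota y,\ -\epsilon^2y,\ -\epsilon t,\ -t-\epsilon s).$$
The matrix $A$ is non-singular. In the Hessian of $H$, the block in $y$ is $\epsilon I$, and its Schur complement is $\nabla^2\rho+O(\epsilon)$. For small $\epsilon$, therefore, $H$ is convex and less than $5$ on $X'\times RB^\kappa$, and $H(x,0)<0$ on $Z$. Hence $Y$ is a convex body with $Z\times\{0\}$ in its interior.

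Step 4: the stationary points. Let $(x,y,t,s)$ be a stationary point of $A\phi^{\kappa+2}$ on $Y$. Some point satisfies all constraints of $Y$ strictly, so the Karush–Kuhn–Tucker conditions apply. There are $u\in\phi(x)$, $\nu\in N(X',x)$ and non-negative $\mu,\lambda,\alpha,\beta,\gamma$ with
$$\begin{aligned}
\Delta u+\iota y&=\nu+\epsilon\mu\nabla_xH(x,y)+\lambda\nabla\sigma(x),\\
-y&=\mu(y-w(x))+\alpha y,\\
-\epsilon t&=-\epsilon\mu+\beta,\\
-t-\epsilon s&=-\lambda+\gamma.
\end{aligned}\tag{3.6}$$
The second line has been divided by $\epsilon^2$. The multipliers $\mu,\lambda,\alpha,\beta,\gamma$ belong, in this order, to the constraints $H\le t$, $\sigma\le s$, $\|y\|\le R$, $t\le5$ and $s\le1$. Each vanishes if its constraint is slack.

The second line gives $y=\mu w(x)/(1+\mu+\alpha)$, so $\|y\|<R$ and $\alpha=0$. If $\beta>0$, then $t=5$ and $\mu=0$, contradicting the third line. So $t=\mu\ge0$, and complementarity gives $t=\max\{H(x,y),0\}$. If $\gamma>0$, then $s=1$ and $\lambda=0$, contradicting the fourth line. In summary,
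$$t=\mu=\max\{H(x,y),0\},\qquad y=\frac{t}{1+t}\,w(x),\qquad\lambda=t+\epsilon s.\tag{3.7}$$

Suppose that there are stationary points on $\mathrm{bd}(Y)$ for a sequence $\epsilon\to0$. The variables $x,y,t,s,u$ remain bounded. Along a subsequence, $x\to x^*\in X'$ and $u\to u^*\in\phi(x^*)$.

Assume first that $\rho(x^*)\ge0$. By (3.7), both $t$ and $\lambda$ tend to $\rho(x^*)$. The first line of (3.6), together with (3.5), gives in the limit
$$\Delta\big(u^*+\rho(x^*)\tilde U(x^*)\big)\in N(X',x^*).$$
By (3.3), for some $\theta\ge0$,
$$\xi(x^*)^\top\big(u^*+\rho(x^*)\tilde U(x^*)\big)=-\theta\,\xi(x^*)^\top\Delta^{-1}\xi(x^*)\le0.$$
This contradicts (3.4).

Hence $\rho(x^*)<0$. Far enough along the sequence we have $H(x,y)<0$ and $x\in\mathrm{int}(X')$. By (3.7), $t=0$, $y=0$ and $\epsilon s=\lambda\ge0$. Thus $s>\sigma(x)$, so that $\lambda=0$ and $s=0$. But $(x,0,0,0)$ is then an interior point of $Y$, again a contradiction.

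Therefore (2.1) holds for all small $\epsilon$, with $\kappa+2\le5$ auxiliary variables. If there are fewer than five, replace $Y$ by $Y\times[-1,1]$ and $A$ by $A\oplus(-1)$ as often as needed. This preserves (2.1). □

The five variables have separate tasks. The variable $t$ switches on a correction of $\phi$ away from $Z$. The variable $s$ lets the normal cone supply all but three components of this correction, and $y$ supplies the remaining three. The number three comes from Lemma 3.2: with $b$ unrestricted components, the excess of equations in its proof would be $(b-2)(r-1)$.

If $y$ is given $n$ components, then $\sigma$, $s$ and both lemmas can be dropped. This yields a plain certificate with $n+1$ auxiliary variables, which is a better bound for $n\le3$.

**Example 3.4** Suppose that $\phi$ has no zero points on $\mathrm{bd}(X)$ and satisfies the hypotheses of Theorem 2.1 on $X$ with some $A$ and $\pi$. Then Statement 2 holds with $k=0$, and so Statement 3 holds. Every such use of the correspondence $\pi$ can thus be traded for five auxiliary variables.

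**Example 3.5** Let $x^*$ be an isolated zero point of a Kakutani mapping defined near $x^*$. Apply Theorem 3.1 to small balls around $x^*$. If the index of $x^*$ is $\pm1$, then on each of them the zero point is the unique solution of a stationary point problem in $n+5$ variables. Otherwise there is no certificate on any of them. The zero point of $z\mapsto z^2$ on the complex plane has no certificate, although a nearby zero point survives every small perturbation.

## 4 The Impossibility Results

Neither the auxiliary variables nor the stationary point condition can be dispensed with.

**Theorem 4.1** *For every $n\ge2$ there is a homogeneous polynomial mapping $f:\mathbb{R}^n\to\mathbb{R}^n$ whose only zero point is the origin, of index $1$, with the following properties.*

1. *On no convex body with the origin in its interior does $f$ have a certificate without auxiliary variables.*
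2. *There are no $k\ge0$, non-singular matrix $A$ and convex body $Y\subset\mathbb{R}^{n+k}$ with the origin in its interior such that*
$$v^\top A(f(x),y)\le0\quad\text{for all }(x,y)\in Y,\ v\in N(Y,(x,y)).\tag{4.1}$$

Let $S$ be the unit sphere of $\mathbb{R}^n$ and $\eta=1/(4n)$. For $c\in S$ put $W(c)=\{v\in S\mid\|v-c\|\le\eta\}$. Boundaries and interiors of subsets of $S$ are taken in $S$.

**Lemma 4.2** *Let $V\subset S$ be open and let $h,h':\overline V\to S$ be continuous. Assume that $h(\mathrm{bd}(V))\subset W(c)$, that $h'(\overline V)\cap W(c)=\emptyset$, and that $\deg(h,V,-c)\ne0$. Then $h$ and $h'$ agree at some point of $V$.*

Proof: Identify $S\setminus W(c)$ with $\mathbb{R}^{n-1}$, with $-c$ as the origin. On the open set $h^{-1}(S\setminus W(c))\subset V$, the mapping $h$ is proper and $h'$ is bounded. Hence $h-\tau h'$, $0\le\tau\le1$, is a proper homotopy. So $h-h'$ has non-zero degree and vanishes somewhere. □

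Proof of Theorem 4.1: Given a continuous $g:S\to S$, call a closed spherical cap $C$ a *$c$-pocket* if $\|g-c\|<\eta$ on $\mathrm{bd}(C)$ and $\deg(g,\mathrm{int}(C),-c)\ne0$. Let $e^1,\dots,e^n$ be the unit vectors. We first construct an odd $g$ of degree one with the following property:

(P) For every $a\in S$ and every $i$, there is an $e^i$-pocket all of whose points $\omega$ satisfy $a^\top\omega>1/(2\sqrt n)$.

For each $i$ and each of the $2n$ points $\pm e^j$, choose a small cap whose points are at distance less than $1/(2\sqrt n)$ from that point. Do so in such a way that all these caps and their antipodes are pairwise disjoint. In a cap belonging to $i$, deform the identity, keeping it fixed on the boundary, until it equals $e^i$ on a smaller cap. Inside the smaller cap take two disjoint caps. Map them onto $S$ with degrees $1$ and $-1$, sending their boundaries to $e^i$. On the antipodal caps define $g$ by oddness. The degree remains one. Property (P) holds because each $a\in S$ has inner product at least $1/\sqrt n$ with one of the points $\pm e^j$.

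Approximate $g$ uniformly on $S$ by an odd polynomial mapping. Multiply its homogeneous parts by suitable powers of $\|x\|^2$ to obtain a homogeneous $f$ with the same values on $S$. If the approximation is close enough, then $f$ vanishes only at the origin, and $f/\|f\|$ has degree one on $S$ and has the same caps as pockets. From now on $g$ denotes $f/\|f\|$ on $S$.

*Property 1.* A certificate $(Y,A,\pi)$ with $k=0$ would satisfy (2.1). By Lemma 2.3 we may assume that $Y$ has a smooth boundary. For $\omega\in S$, let $\nu(\omega)$ be the outer unit normal at the boundary point of $Y$ in the direction $\omega$. Then $\omega^\top\nu(\omega)>0$. Put $h'=A^{-1}\nu/\|A^{-1}\nu\|$.

Choose $c=e^i$ with $\|Ac\|\ge\|A\|/\sqrt n$, where $\|A\|$ is the operator norm. Let $C$ be the $c$-pocket given by (P) for $a=-Ac/\|Ac\|$. For $\omega\in C$ and $v\in W(c)$,
$$\omega^\top Av\le\omega^\top Ac+\eta\|A\|<\Big(-\frac1{2\sqrt n}+\eta\sqrt n\Big)\|Ac\|<0.$$
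Since $\omega^\top Ah'(\omega)>0$, the set $h'(C)$ misses $W(c)$. By Lemma 4.2, $g(\omega)=h'(\omega)$ for some $\omega\in C$. At the corresponding boundary point, $Af$ is a positive multiple of $\nu(\omega)$. This contradicts (2.1).

*Property 2.* Suppose that (4.1) holds. For $q\in S$ write $(A^\top)^{-1}(q,0)=(a(q),b(q))\in\mathbb{R}^n\times\mathbb{R}^k$. This vector is never zero. For $\tau>0$, let $F_\tau(q)$ be the face of $Y$ on which the linear form given by $(A^\top)^{-1}(q,\tau b(q))$ is maximal. By (4.1),
$$q^\top f(x)\le-\tau\,b(q)^\top y\quad\text{for }(x,y)\in F_\tau(q).\tag{4.2}$$

The origin is interior to $Y$. So there is $\gamma>0$ such that $a(q)^\top x+b(q)^\top y\ge2\gamma$ on $F_\tau(q)$, for all $q$ and all small $\tau$. Choose $r>0$ with $r\|a(q)\|\le\gamma$ for all $q$. If $\|x\|\le r$, then $b(q)^\top y\ge\gamma$, and (4.2) gives $q^\top f(x)<0$. If $\|x\|\ge r$, then $\|f(x)\|$ is bounded below by a positive constant independent of $\tau$, while the right side of (4.2) is $O(\tau)$. Thus, for some small $\tau$,
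$$q^\top f(x)<\tfrac12\|f(x)\|\quad\text{for all }q\in S,\ (x,y)\in F_\tau(q).\tag{4.3}$$

The projection of $F_\tau(q)$ to $\mathbb{R}^n$ is a Kakutani mapping of $q$. By Cellina (1969), every open neighbourhood of the graph of a Kakutani mapping on a compact metric space contains the graph of a continuous function. The inequality in (4.3) defines an open set of pairs $(q,x)$ and excludes $x=0$. After normalizing, we obtain a continuous $h:S\to S$ with
$$q^\top g(h(q))<\tfrac12\quad\text{for all }q\in S.\tag{4.4}$$
In particular $g\circ h$ has no fixed point. It is therefore homotopic to the antipodal mapping, and $\deg h\ne0$.

Let $c=e^1$. By (P), applied to two opposite vectors, there are two disjoint $c$-pockets. If $q\in W(c)$ and $h(q)$ were on the boundary of one of them, then $\|q-g(h(q))\|<2\eta\le1/4$, contrary to (4.4). The connected set $h(W(c))$ therefore misses one of the two pockets altogether. Call this pocket $C$ and put $V=h^{-1}(\mathrm{int}(C))$. Then $\overline V\cap W(c)=\emptyset$ and $g(h(\mathrm{bd}(V)))\subset W(c)$, and
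$$\deg(g\circ h,V,-c)=\deg h\cdot\deg(g,\mathrm{int}(C),-c)\ne0.$$
Lemma 4.2, applied to $g\circ h$ and the identity, yields a fixed point of $g\circ h$. This is a contradiction. □

By Theorem 3.1, this same $f$ has a plain certificate with five auxiliary variables. For $n\ge2$, the least number of auxiliary variables that serves all Kakutani mappings of degree $\pm1$ thus lies between $1$ and $\min\{n+1,5\}$. We have not determined its exact value.

## 5 Certificates on Polytopes

Theorem 4.1 of HKTY is a version of Theorem 2.1 for simple polytopes, in which $\pi$ is replaced by one cone for each face. Nothing is lost by this restriction.

**Theorem 5.1** *Under the assumptions of Theorem 3.1, $\deg(\phi,X)=\pm1$ if and only if $\phi$ has a plain certificate with five auxiliary variables in which $Y$ is a simple polytope with rational vertices and $A$ is a rational matrix.*

Proof: The domain constructed in Section 3 lies in $\mathrm{int}(X)\times\mathbb{R}^5$. Simple polytopes with rational vertices are dense among convex bodies, and rational matrices are dense among matrices. Apply Lemma 2.3. The interior of a sufficiently close polytope still contains the compact set $Z\times\{0\}$. The reverse implication is part of Theorem 3.1. □

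The polytope theorem of HKTY then applies with all its cones equal to $\mathbb{R}^{n+5}$.

## 6 Intersection Theorems

Let $\{D^j\mid j\in\mathcal J\}$ be a finite closed covering of a convex body $X\subset\mathbb{R}^n$, with labels $c^j\in\mathbb{R}^n$. Then $\phi(x)=\mathrm{con}\{c^j\mid x\in D^j\}$ is a Kakutani mapping, and its zero points are the *intersection points* of the covering. Theorem 5.1 of HKTY gives an intersection point when this mapping satisfies Conditions 1 and 2 with the identity matrix. That theorem also has a converse, once the covering is multiplied by a five-dimensional grid. For $\theta>0$ and $l\in\mathbb{Z}^5$, let $Q^l=\theta l+[-\theta/2,\theta/2]^5$.

**Theorem 6.1** *Assume that the set $Z$ of intersection points does not meet $\mathrm{bd}(X)$ and that $\deg(\phi,X)=\pm1$. Then there are a polytope $Y\subset X\times\mathbb{R}^5$, a non-singular matrix $A$ and $\theta>0$ with the following property. The covering of $Y$ by the non-empty sets $Y\cap(D^j\times Q^l)$, with labels $A(c^j,\theta l)$, satisfies Conditions 1 and 2 with the identity matrix and $\pi\equiv\mathbb{R}^{n+5}$. Its set of intersection points is $Z\times Q^0$, which lies in $\mathrm{int}(Y)$.*

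Proof: Take $Y$ and $A$ from Theorem 5.1 above. The convex hull of the labels at $(x,y)$ is $A(\phi(x)\times\chi(y))$, where $\chi(y)=\mathrm{con}\{\theta l\mid y\in Q^l\}$. Every point of $\chi(y)$ is within $\theta\sqrt5/2$ of $y$, and $0\in\chi(y)$ if and only if $y\in Q^0$. For small $\theta$ we have $Z\times Q^0\subset\mathrm{int}(Y)$, and by Lemma 2.3 the convex hull of the labels misses the normal cone at every boundary point. □
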